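# Two consecutive increments determine the transition density of a strongly confined second-order diffusion process

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel estimator of the transition density of a second-order diffusion process uses only pairs of consecutive local averages. When the sampling interval is fixed, it sees the law of such a pair, which differs from the law of two values of the hidden diffusion. We prove that this law nevertheless determines the transition density, for every sampling interval, among stationary scalar diffusions with smooth coefficients and strongly confining inaccessible endpoints. An endpoint may be finite with power-type behaviour, such as a square-root boundary. It may also be infinite, with an essentially convex Schrödinger potential of superquadratic power growth, as produced by a cubic drift. The Ornstein–Uhlenbeck and Cox–Ingersoll–Ross processes lie outside this class. We give an explicit inversion formula for the diffusion coefficient and show that its empirical version is strongly consistent. On compact subclasses we also obtain a strongly consistent estimator of the transition density.

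**Keywords:** second-order diffusion process; transition density; fixed sampling interval; identification; strong consistency; ground state

**Mathematics Subject Classification:** 62M05, 62G05, 60J60

## 1. Introduction

Consider the second-order, or integrated, diffusion process

$$dY_t=X_t\,dt,\qquad dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t, \tag{1.1}$$

where $B$ is a Brownian motion and $X$ is stationary, with marginal density $p$ and transition density $p_t(y|x)$. Only $Y$ is recorded, at the times $i\Delta$. The data therefore consist of the local averages

$$\tilde X_{i\Delta}=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\Delta}=\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}X_u\,du .$$

Nonparametric methods for this model let $\Delta\to0$, so that $\tilde X_{i\Delta}$ can stand in for $X_{i\Delta}$. Nicolau [1] estimated $\mu$ and $\sigma$ in this way, Comte et al. [2] gave adaptive estimators, and Ji and Zhu [3] obtained uniform rates. For the transition density, Li et al. [4] proposed to divide

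$$\hat p(x,y)=\frac1n\sum_{i=1}^nK_h(x-\tilde X_{i\Delta})K_h(y-\tilde X_{(i+1)\Delta}) \tag{1.2}$$

by its first marginal, where $K$ is a probability density and $K_h=K(\cdot/h)/h$. Li and Wang [5] studied the strong consistency of this ratio, again as $\Delta\to0$.

If $\Delta$ stays fixed, (1.2) estimates the law of $(\tilde X_\Delta,\tilde X_{2\Delta})$. This is the wrong target, since averaging changes even the variance. It is natural to ask whether anything has been lost: **does the law of two consecutive local averages determine $p_t(y|x)$?**

For direct observations, the law of a pair gives the transition operator, and spectral theory then gives the generator. This underlies the work of Hansen et al. [6], Gobet et al. [7] and, in higher dimensions, Nickl [8]. Local averages do not in general form a Markov chain, so that argument does not apply. The published work on (1.1) at fixed $\Delta$ that we know of, such as Gloter [9] and Ditlevsen and Sørensen [10], is parametric. In a related inverse problem, Bal and Chou [11] recover one coefficient from an exit-time law, provided that the other is known and that both are known on half of the domain.

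We answer the question affirmatively for the strongly confined diffusions of Section 2, with both coefficients unknown. The idea is to tilt the two averages exponentially in opposite directions. A typical tilted path spends the first interval near the left endpoint and the second near the right one. At time $\Delta$ it is close to an interior point that we can choose. The remaining dependence between the two averages reveals $\sigma$ at that point to leading order. A smaller correction reveals the Schrödinger potential, and hence $\mu$.

Two classical ideas enter the proof. One is intrinsic ultracontractivity [12, 13], which we need with constants controlled in the tilt. The other is Landau's principle that the overlap of two semiclassical wave functions comes from the point where their potentials cross [14].

Section 2 lists the assumptions and Section 3 states the results. Section 4 contains the lemmas and proofs, Section 5 gives examples, and Section 6 concludes.

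## 2. Assumptions

Let $D=(l,r)$, with $-\infty\le l<r\le\infty$, be the state space. Fix $x_0\in D$, and let $s(x)=\exp\{-\int_{x_0}^x2\mu/\sigma^2\}$ and $m=1/(\sigma^2s)$ be the scale and speed densities. We write $f\asymp g$ if $f/g$ lies between two positive constants, and $f\sim g$ if $f/g\to1$. Put

$$b=\frac{\mu}{\sigma}-\frac12\frac{d\sigma}{dx},\qquad V=\frac12\Big(b^2+\sigma\frac{db}{dx}\Big).$$

**Assumption 1.** *$\mu\in C^1(D)$, $\sigma\in C^2(D)$ and $\sigma>0$.*

**Assumption 2.** *$\int_l^{x_0}s=\int_{x_0}^rs=\infty$ and $\int_l^rm<\infty$.*

**Assumption 3.** *$X_0$ has the invariant density $p=m/\int m$.*

**Assumption 4 (strong confinement).** *Each endpoint $e\in\{l,r\}$ is of one of the following types, where all relations are required as $x\to e$.*

*(F) $e$ is finite, $\sigma^2\asymp|x-e|^\gamma$ with $0\le\gamma<2$, and $p\asymp|x-e|^\nu$ for some $\nu$.*

*(I) $e$ is infinite, $\sigma^2\asymp|x|^\gamma$ with $0\le\gamma\le2$, and $V=V_0+O(1)$ for a $C^2$ function $V_0$ with $d^2V_0/dx^2\asymp|x|^{\tau-2}$, where $\tau>2$.*

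**Remark 2.1.** Assumptions 1–3 are contained in those of [5]. Assumption 4 places no restriction on the coefficients on compact subsets of $D$. Its exponents and constants are unknown and may differ between the endpoints. The interval $\Delta>0$ is known, fixed and arbitrary.

## 3. Main results

For real $\alpha,\beta$ define

$$\Phi(\alpha,\beta)=E\exp\{-\alpha\Delta\tilde X_\Delta-\beta\Delta\tilde X_{2\Delta}\},\qquad \Lambda(\alpha)=\frac1\Delta\log\frac{\Phi(\alpha,0)}{\Phi(\alpha,\alpha)} .$$

Given $x_*\in D$ and $k>0$, choose any $\alpha>0>\beta$ such that

$$\alpha x_*-\Lambda(\alpha)=\beta x_*-\Lambda(\beta)=k^2 . \tag{3.1}$$

Set

$$A_1=x_*-\Lambda(\alpha+1)+\Lambda(\alpha),\qquad A_2=\Lambda(\beta)-\Lambda(\beta-1)-x_*,$$

$$\Gamma=1-\frac{\Phi(\alpha,\beta)\,\Phi(\alpha+1,\beta-1)}{\Phi(\alpha+1,\beta)\,\Phi(\alpha,\beta-1)} .$$

All these quantities depend only on the law of $(\tilde X_\Delta,\tilde X_{2\Delta})$.

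**Theorem 3.1.** *Under Assumptions 1–4, $\Phi$ is finite, (3.1) is solvable, and $\Lambda(\alpha)/\alpha$ tends to $l$ as $\alpha\to+\infty$ and to $r$ as $\alpha\to-\infty$. For every $x_*\in D$,*

$$\sigma(x_*)=\lim_{k\to\infty}\frac{A_1A_2}{\sqrt2\,k\,(\alpha-\beta)\,\Gamma}. \tag{3.2}$$

**Theorem 3.2.** *Suppose that two models (1.1) satisfy Assumptions 1–4 and give the same law to $(\tilde X_\Delta,\tilde X_{2\Delta})$ for one $\Delta>0$. Then they have the same $D$, $\mu$ and $\sigma$, and hence the same $p_t(y|x)$ for all $t>0$.*

We turn to estimation. Let

$$\hat\Phi_n(\alpha,\beta)=\frac1n\sum_{i=1}^n\exp\{-\alpha\Delta\tilde X_{i\Delta}-\beta\Delta\tilde X_{(i+1)\Delta}\}.$$

Let $\hat\sigma_n(x_*)$ be the quotient in (3.2) computed from $\hat\Phi_n$, with $k=(\log n)^{1/7}$ and with the solutions of (3.1) closest to zero. Set it equal to zero if it is undefined.

For models $\vartheta=(\mu,\sigma)$ on a common $D$, write $\vartheta_j\to\vartheta$ if $\sigma_j\to\sigma$ and $p_j\to p$ locally uniformly and $\int(1+|x|)|p_j-p|\,dx\to0$. This convergence is metrizable. Let $P_\vartheta$ denote the law of $(\tilde X_\Delta,\tilde X_{2\Delta})$.

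**Theorem 3.3.** *Let Assumptions 1–4 hold and let $\Delta$ be fixed.*

*(i) For every $x_*\in D$, $\hat\sigma_n(x_*)\to\sigma(x_*)$ almost surely.*

*(ii) Suppose that the true model belongs to a compact set $\mathcal K$ of models satisfying Assumptions 1–4. Let $h\to0$, and let $\hat\vartheta_n\in\mathcal K$ be a measurable minimizer of the bounded-Lipschitz distance between $P_\vartheta$ and the law with density (1.2). Then almost surely, for all $t>0$ and all compact $J\subset D$,*

$$\sup_{x,y\in J}\big|p_t^{\hat\vartheta_n}(y|x)-p_t(y|x)\big|\to0 .$$

**Remark 3.1.** Formula (3.2) uses the far tails of the pair. We prove no rate of convergence, and we do not expect $\hat\sigma_n$ to be accurate in moderate samples.

## 4. Lemmas and proofs

### 4.1. Lemmas

The constants $c,C>0$ may change from line to line, but do not depend on $\alpha$, $\beta$ or $k$. The symbol $O(k^{-\infty})$ means $O(k^{-j})$ for every $j$.

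We use the coordinate $\xi=\sqrt2\int_{x_0}^xdu/\sigma(u)$ and regard $x$ as a function of $\xi$. Primes denote derivatives in $\xi$, so $x'=\sigma/\sqrt2$. Let $\psi_0^2=p\sigma/\sqrt2$ be the density of $\xi(X_0)$. The process $\xi(X)$ has generator $\psi_0^{-2}(\psi_0^2f')'$, and $\psi_0''=V\psi_0$. By Assumption 2, $\int\psi_0^{-2}d\xi$ diverges at both endpoints.

An endpoint of type (I) is at infinite $\xi$-distance. An endpoint $e$ of type (F) is at finite $\xi$-distance $d$, and near it

$$|x-e|\asymp d^{2/(2-\gamma)},\qquad \psi_0^2\asymp d^\omega\quad\text{for some }\omega\ge1 .$$

Choose a positive $C^2$ weight $w$ equal to $1$ near endpoints of type (I) and to $\psi_0^2$ near endpoints of type (F). Put

$$\mathcal Lf=w^{-1}(wf')',\qquad \phi_0=\psi_0/\sqrt w,\qquad V_w=\mathcal L\phi_0/\phi_0,\qquad H_\alpha=-\mathcal L+V_w+\alpha x .$$

Then $V_w=V$ near infinite endpoints and $V_w=0$ near finite ones. The operators are Friedrichs extensions in $L^2(w\,d\xi)$.

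**Lemma 4.1.** *(i) $\|e^{t\mathcal L}\|_{L^2\to L^\infty}\le Ct^{-C}$ for $0<t\le1$.*

*(ii) Let $U$ be continuous, bounded near finite endpoints, and tending to $+\infty$ at infinite ones. Then $-\mathcal L+U$ has compact resolvent. Its lowest eigenvalue is simple, with a positive bounded eigenfunction $\phi$, and $w\phi'\to0$ at finite endpoints.*

*(iii) $\Phi(\alpha,\beta)=\langle e^{-\Delta H_\alpha}\phi_0,e^{-\Delta H_\beta}\phi_0\rangle$, and $e^{-tH_0}\phi_0=\phi_0$.*

Let $\lambda(\alpha)$ be the lowest eigenvalue of $H_\alpha$ and $\phi_\alpha$ its normalized positive eigenfunction. By the variational principle $\lambda$ is concave, and $\lambda(0)=0$. Put $\psi_\alpha=\sqrt w\,\phi_\alpha$ and $z_\alpha=-\psi_\alpha'/\psi_\alpha$. Then

$$\psi_\alpha''=Q_\alpha\psi_\alpha,\qquad z_\alpha'=z_\alpha^2-Q_\alpha,\qquad Q_\alpha=V+\alpha x-\lambda(\alpha). \tag{4.1}$$

**Lemma 4.2.** *The ratio $\lambda(\alpha)/\alpha$ tends to $l$ as $\alpha\to+\infty$ and to $r$ as $\alpha\to-\infty$. In each direction there is $\eta\in[1,2)$ such that, for every $x_*\in D$,*

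$$\alpha x_*-\lambda(\alpha)\asymp|\alpha|^\eta . \tag{4.2}$$

*Moreover, there are numbers $a(\alpha)>0$ such that, as $|\alpha|,|\beta|\to\infty$,*

$$\Lambda(\alpha)=\lambda(\alpha)+O(|\alpha|^{-\infty}), \tag{4.3}$$

$$\Phi(\alpha,\beta)=a(\alpha)a(\beta)\big(1+O(|\alpha|^{-\infty})+O(|\beta|^{-\infty})\big)\int\psi_\alpha\psi_\beta\,d\xi . \tag{4.4}$$

**Lemma 4.3.** *For $\alpha>\beta$, let $W=(z_\alpha-z_\beta)\psi_\alpha\psi_\beta$ and $x_{\alpha\beta}=(\lambda(\alpha)-\lambda(\beta))/(\alpha-\beta)$. Then $W$ is positive, tends to zero at both endpoints, and satisfies*

$$W'=-(\alpha-\beta)(x-x_{\alpha\beta})\psi_\alpha\psi_\beta . \tag{4.5}$$

Now fix $x_*\in D$ and let $\xi_*=\xi(x_*)$. Let $\alpha>0>\beta$ satisfy (3.1) up to an error $O(k^{-\infty})$. Put $\delta=1/\log k$ and $J_j=[\xi_*-j\delta,\xi_*+j\delta]$, and define

$$q_1=z_{\alpha+1}-z_\alpha,\qquad q_2=z_\beta-z_{\beta-1},\qquad Z=z_\alpha-z_\beta,\qquad v=\frac{2\sqrt2\,k}{(\alpha-\beta)\sigma(x_*)},$$

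$$f(\xi)=e^{-\int_{\xi_*}^\xi q_1},\qquad g(\xi)=e^{\int_{\xi_*}^\xi q_2},\qquad S(\xi)=(\alpha-\beta)\int_{\xi_*}^\xi\frac{x-x_*}{Z}.$$

Let $\mathbf P$ be the probability measure on $J_1$ with density proportional to $Z^{-1}e^{-S}$. Under the expectation $\mathbf E$, the variables $\xi$ and $\zeta$ are independent with law $\mathbf P$.

**Lemma 4.4.** *As $k\to\infty$, we have $c\le A_i\le k^{1-c}$ and $c/k\le v\le k^{-c}$. Uniformly on the indicated intervals,*

$$z_\alpha,\ z_{\alpha+1},\ -z_\beta,\ -z_{\beta-1}\sim k\ \text{ on }J_4,\qquad q_i\sim\frac{A_i}{2k},\quad S\sim\frac{(\xi-\xi_*)^2}{2v}\ \text{ on }J_3 . \tag{4.6}$$

*With $\Pi=(f(\zeta)-f(\xi))(g(\xi)-g(\zeta))$,*

$$\Gamma=\frac{\mathbf E\Pi}{2\,\mathbf Ef\,\mathbf Eg}+O(k^{-\infty}). \tag{4.7}$$

**Lemma 4.5.** *If $\vartheta_j\to\vartheta$ and all these models satisfy Assumptions 1–4, then $P_{\vartheta_j}\to P_\vartheta$ weakly. Also, $p_t^{\vartheta_j}\to p_t^\vartheta$ locally uniformly on $D^2$ for each $t>0$.*

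### 4.2. Proofs

**Proof of Lemma 4.1.** Let $\|u\|_*^2=\int(u'^2+u^2)w$. The Cauchy–Schwarz inequality gives $|u|\le Cd^{1/4-\omega/2}\|u\|_*$ near a finite endpoint and $|u|\le C\|u\|_*$ elsewhere. Hence $\|u\|_{L^{2+c}(w)}\le C\|u\|_*$ for some $c>0$. For a symmetric Markov semigroup, such a Sobolev inequality implies (i); see [15, Section 2.4].

The same pointwise bounds, the Arzelà–Ascoli theorem and the growth of $U$ give compactness of the resolvent. The ground state is simple and positive because the semigroup improves positivity, and it is bounded by (i). At a finite endpoint $(w\phi')'$ is integrable, so $w\phi'$ has a limit. The limit is zero because $\int w\phi'^2<\infty$ and $\int1/w=\infty$. This proves (ii).

The generator of $\xi(X)$ is $\phi_0^{-1}(\mathcal L-V_w)\phi_0$, and its invariant density is $\phi_0^2w$. Neither $\xi(X)$ nor the $\mathcal L$-diffusion explodes. The Girsanov and Feynman–Kac formulas therefore give (iii). ∎

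**Proof of Lemma 4.2.** By reflection it suffices to consider $\alpha\to+\infty$. Extend $V_0$ to a $C^2$ function on $D$ that is convex in $x$ and affine near finite endpoints, changing it by a constant near an infinite endpoint if necessary. If $D$ is bounded, take $V_0=0$. Then $V_w-V_0$ is bounded.

In Steps 1–4 we treat the potential $U=V_0+\alpha x$. Write $G=U-\inf U$. Let $\phi$ be the normalized ground state of $-\mathcal L+G$, and let $\Theta\ge0$ be its eigenvalue.

*Step 1: the shape of $G$.* The function $G$ vanishes at a point $x_\alpha\in\bar D$, with coordinate $\xi_\alpha$, and is monotone on each side of it.

- If $l$ is of type (F), then $x_\alpha=l$. Put $R=1$, $\theta=2/(2-\gamma)$ and $\varrho=\alpha^{-1/(2+\theta)}$. We call a fixed small interval $(l,l+c_1)$ the well.
- If $l$ is of type (I), then $x_\alpha=-R$, where $\alpha\asymp R^{\tau-1}$ and $-\inf U\asymp R^\tau$. Put $\theta=2$ and $\varrho=R^{-(\tau-2+\gamma)/4}$. The well is $|x-x_\alpha|<R/2$, and there $G\asymp R^{\tau-2}(x-x_\alpha)^2$.

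In both cases $\varrho$ is comparable to a negative power of $\alpha$, and

$$G\asymp\varrho^{-2}\big(|\xi-\xi_\alpha|/\varrho\big)^\theta\quad\text{in the well}. \tag{4.8}$$

Outside the well of half the size, convexity gives $G\ge c\alpha(|x|+R)$, and hence

$$G\asymp1+|V_0|+\alpha(|x|+R).$$

The right side changes by a bounded factor over $\xi$-intervals of length one, since $\sigma\le C(1+|x|)$. The two regions overlap on intervals of $\xi$-length at least $c$. Consequently, for some $c_0\in(0,1/2)$,

$$G(\zeta)\le C\big(G(\xi)+\varrho^{-2}\big)\ \text{ if }|\zeta-\xi|\le\varrho,\qquad |\xi-\xi_\alpha|\le C(1+G(\xi))^{1/2-c_0}. \tag{4.9}$$

The second bound uses $\tau>2$. Outside the well it follows from $|\xi-\xi_\alpha|\le C(|x|+R)$. In a well of type (I) it follows from $G\ge c|x-x_\alpha|^\tau$, and a well of type (F) has bounded length.

The test function $(1-|\xi-\xi_\alpha|/\varrho)_+$ gives $\Theta\le C\varrho^{-2}$. Thus $\lambda(\alpha)=\inf U+O(\varrho^{-2})$. This proves the limit of $\lambda(\alpha)/\alpha$ and (4.2), with $\eta=1$ in case (F) and $\eta=\tau/(\tau-1)$ in case (I).

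*Step 2: a gradient bound.* We claim that

$$|\phi'|/\phi\le C\big(\sqrt G+\varrho^{-1}\big). \tag{4.10}$$

Fix $\xi$. By (4.9), we can choose $M=C(\sqrt{G(\xi)}+\varrho^{-1})$ so that $|G-\Theta|\le M^2$ within distance $1/M$ of $\xi$. Let $c_2$ be a small constant.

Suppose first that $\xi$ is within distance $c_2/M$ of a finite endpoint. Integrating $(w\phi')'=w(G-\Theta)\phi$ from that endpoint gives $|\phi'|\le CM^2d\sup\phi$ on the segment up to $\xi$, with the supremum taken over this segment. Hence $\phi\ge\frac12\sup\phi$ there, and (4.10) follows.

Otherwise $w\asymp w(\xi)$ within distance $c_2/(2M)$ of $\xi$. There the function $y=w\phi'/(w(\xi)\phi)$ satisfies $y'\le CM^2-cy^2$. If $|y(\xi)|/M$ exceeded a sufficiently large constant, $y$ would blow up within that distance, to the right if $y(\xi)<0$ and to the left if $y(\xi)>0$. This proves (4.10).

*Step 3: the spectral gap.* Let $\chi$ be the normalized second eigenfunction, with eigenvalue $\Theta+\mathfrak g$. We show that $\mathfrak g\ge c\varrho^{-2}$, and may assume that $\mathfrak g\le\varrho^{-2}$.

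Both $\int G\phi^2w$ and $\int G\chi^2w$ are at most $C\varrho^{-2}$. By (4.8) and monotonicity, there is a constant $L$ such that $\phi^2w$ and $\chi^2w$ each have mass at most $1/10$ outside $I=\{|\xi-\xi_\alpha|\le L\varrho\}$. By (4.10), $\phi\asymp\phi(\xi_\alpha)$ on $I$. In particular $\phi(\xi_\alpha)\ge c$, and this conclusion does not use the assumption on $\mathfrak g$.

On $I$ we have either $w=1$ or $w\asymp d^\omega$. The Poincaré inequality for these weights gives

$$\frac45\le\inf_{y\in\mathbb R}\int_I(\chi-y\phi)^2w\le C\varrho^2\int\big((\chi/\phi)'\big)^2\phi^2w=C\varrho^2\mathfrak g .$$

*Step 4: the heat kernel.* By (4.10) and the monotonicity of $G$,

$$\log\frac{\phi(\xi_\alpha)}{\phi(\xi)}\le C|\xi-\xi_\alpha|\big(\sqrt{G(\xi)}+\varrho^{-1}\big).$$

Let $y\ge0$ and suppose that $G(\xi)-\Theta\le y$. If $G(\xi)\le2\Theta+\varrho^{-2}$, the right side is bounded, by (4.8). Otherwise $\varrho^{-2}\le G(\xi)\le2y$, and (4.9) applies. Therefore

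$$1\le Ce^{C(1+y)^{1-c_0}}\phi\quad\text{on }\{G-\Theta\le y\}. \tag{4.11}$$

Let $(\xi_u)$ be the $\mathcal L$-diffusion started at $\xi$, and let $F_u=\exp\{-\int_0^u(G(\xi_{u'})-\Theta)\,du'\}$. Then $E[F_u\phi(\xi_u)]=\phi(\xi)$. For fixed $T>0$, put $y(u)=u^{-2/c_0}$ and $j(u)=\exp\{-\int_u^Ty\}$, so that $j(0+)=0$ and $j(T)=1$. By (4.11),

$$\frac{d}{du}(jF_u)=\big(y+\Theta-G(\xi_u)\big)jF_u\le C(y+\Theta)e^{C(1+y)^{1-c_0}}j\,F_u\phi(\xi_u).$$

As $u\to0$, $-\log j$ has order $u^{1-2/c_0}$, which dominates $y^{1-c_0}=u^{2-2/c_0}$. Integrating and taking expectations gives

$$e^{-T\mathcal H}1\le C\varrho^{-2}\phi,\qquad\text{where }\mathcal H=-\mathcal L+G-\Theta .$$

Lemma 4.1(i) also gives $\|e^{-\varrho^2\mathcal H}\|_{L^2\to L^\infty}\le C\varrho^{-C}$.

Fix $t>0$, and take $T=t/4$ and $t_1=T+\varrho^2$. Then $t_1\le t/3$ for large $\alpha$. The two bounds show that the kernel $\mathsf k_t$ of $e^{-t\mathcal H}$ satisfies $\|\mathsf k_{t_1}(\xi,\cdot)\|\le C\varrho^{-C}\phi(\xi)$. Now

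$$\mathsf k_t(\xi,\zeta)-\phi(\xi)\phi(\zeta)=\big\langle\mathsf k_{t_1}(\xi,\cdot),\,(e^{-(t-2t_1)\mathcal H}-\phi\otimes\phi)\,\mathsf k_{t_1}(\zeta,\cdot)\big\rangle. \tag{4.12}$$

By Step 3, its modulus is at most $C\varrho^{-C}e^{-c\varrho^{-2}}\phi(\xi)\phi(\zeta)$.

*Step 5: the bounded perturbation.* Adding $V_w-V_0$ moves each eigenvalue by $O(1)$, so $H_\alpha$ also has a gap of at least $c\varrho^{-2}$. By the Feynman–Kac formula, it changes the heat kernel at a fixed time by a bounded factor. Thus the kernel of $e^{-\Delta(H_\alpha-\lambda(\alpha))/3}$ is comparable to $\phi\otimes\phi$.

Applying this operator to $\phi_\alpha$ and using the normalization shows that $\phi_\alpha\asymp\phi$. We can therefore repeat (4.12) for $H_\alpha$, with $t=\Delta$ and $t_1=\Delta/3$. Integrating against the positive function $\phi_0$ gives, uniformly in $\xi$,

$$e^{-\Delta H_\alpha}\phi_0=a(\alpha)\phi_\alpha\big(1+O(|\alpha|^{-\infty})\big),\qquad a(\alpha)=e^{-\Delta\lambda(\alpha)}\langle\phi_\alpha,\phi_0\rangle .$$

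Equations (4.3) and (4.4) now follow from Lemma 4.1(iii). ∎

**Proof of Lemma 4.3.** We have $W=\psi_\alpha\psi_\beta'-\psi_\alpha'\psi_\beta=w(\phi_\alpha\phi_\beta'-\phi_\alpha'\phi_\beta)$, so (4.5) follows from (4.1). At a finite endpoint, $W\to0$ by Lemma 4.1(ii). Near an infinite endpoint $W$ is integrable and monotone, so again $W\to0$. By (4.5), $W$ must then first increase and afterwards decrease strictly. Hence $W>0$. ∎

**Proof of Lemma 4.4.** Let $\kappa(u)=ux_*-\lambda(u)$. By (4.2) and (4.3),

$$k^{1+c}\le\alpha,|\beta|\le Ck^2,\qquad \kappa(\alpha),\ \kappa(\beta)=k^2+O(k^{-\infty}).$$

This gives the bounds on $v$. Since $\kappa$ is convex and $\kappa(0)=0$,

$$\kappa(\alpha)/\alpha\le\kappa(\alpha+1)-\kappa(\alpha)\le\kappa(2\alpha)/\alpha .$$

The middle term is $A_1+O(k^{-\infty})$, so $A_1\asymp k^2/\alpha$. Similarly $A_2\asymp k^2/|\beta|$. This gives the bounds on $A_i$.

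On $J_5$, each of $Q_\alpha,Q_{\alpha+1},Q_\beta,Q_{\beta-1}$ equals $k^2(1+o(1))$. Lemma 4.3 gives $z_{\alpha+1}>z_\alpha>z_0\ge-C$ there. Solve the Riccati equation (4.1) from right to left, and compare it with the equations with constant coefficients $k^2(1\pm o(1))$. Since $k\delta\to\infty$, we obtain $z_\alpha,z_{\alpha+1}\sim k$ on $J_4$. The reflected argument treats $z_\beta$ and $z_{\beta-1}$. Hence $Z\sim2k$, which gives the estimate for $S$.

Suppose that $z,\tilde z\sim k$ on $J_4$ solve Riccati equations of the form (4.1) with potentials $Q,\tilde Q$. Their difference solves a linear equation, so for $\xi\in J_3$,

$$(\tilde z-z)(\xi)=\int_\xi^{\xi+\delta}(\tilde Q-Q)(\zeta)\,e^{-\int_\xi^\zeta(z+\tilde z)}\,d\zeta+O(k^{-\infty}). \tag{4.13}$$

Since $Q_{\alpha+1}-Q_\alpha=A_1+x-x_*+O(k^{-\infty})\sim A_1$, we get $q_1\sim A_1/(2k)$. The reflected formula gives $q_2\sim A_2/(2k)$. In particular, $f,g\to1$ uniformly on $J_1$.

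Next take $\alpha'\in\{\alpha,\alpha+1\}$ and $\beta'\in\{\beta,\beta-1\}$. Then

$$x_{\alpha'\beta'}-x_*=\frac{\kappa(\beta')-\kappa(\alpha')}{\alpha'-\beta'}=O(k^{-c}).$$

By (4.5), the corresponding Wronskian satisfies

$$\log\frac{W(\xi)}{W(\xi_*)}=-\frac{(\xi-\xi_*)^2+o(\delta^2)}{2v}\quad\text{on }J_1 .$$

It follows that

$$\int_{J_1}\psi_{\alpha'}\psi_{\beta'}\ge\frac{c\delta}{k}\,W(\xi_*)e^{-\delta^2/(8v)}.$$

Integrating (4.5) from $\xi_*\pm\delta$ to the endpoints shows that the integral over the complement of $J_1$ is at most $CW(\xi_*)e^{-\delta^2/(4v)}$. Since $v\le k^{-c}$, restricting any of the four integrals to $J_1$ causes a relative error $O(k^{-\infty})$.

Finally, $x_{\alpha\beta}=x_*+O(k^{-\infty})$. By (4.5), $\psi_\alpha\psi_\beta=W/Z$ is therefore proportional on $J_1$ to $Z^{-1}e^{-S}(1+O(k^{-\infty}))$. Also, $\psi_{\alpha+1}/\psi_\alpha$ is proportional to $f$, and $\psi_{\beta-1}/\psi_\beta$ is proportional to $g$. When (4.4) is inserted into the definition of $\Gamma$, all constant factors cancel, and

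$$\Gamma=1-\frac{\mathbf E(fg)}{\mathbf Ef\,\mathbf Eg}+O(k^{-\infty}).$$

This is (4.7). ∎

**Proof of Lemma 4.5.** Under Assumption 2, the Dirichlet form of $X$ is $\frac12\int\sigma^2(du/dx)^2p\,dx$. Its domain $\mathcal F$ consists of all locally absolutely continuous $u\in L^2(p)$ of finite energy, and $C_c^1(D)$ is a core. Let $L_j$ and $L$ denote the generators.

For $\varphi\in C_c(D)$, the functions $u_j=(1-L_j)^{-1}(\varphi/\sqrt{p_j})$ are uniformly bounded and have bounded energy. Along subsequences they converge locally uniformly and weakly in $H^1_{\rm loc}$. Testing against $C_c^1(D)$ identifies the limit as $u=(1-L)^{-1}(\varphi/\sqrt p)$. Thus $\sqrt{p_j}u_j\to\sqrt p\,u$ in $L^2(dx)$. Transported to $L^2(dx)$, the resolvents and hence the semigroups converge strongly.

By the Dyson series, strong convergence persists after adding an imaginary multiple of $x1_{\{|x|\le M\}}$ to the generators. The truncation changes the characteristic function of the pair, at any fixed argument, by at most $C\int_{|x|>M}|x|p_j$. This is uniformly small for large $M$, because $\int|x||p_j-p|\to0$ and $p$ has a finite mean ($\phi_0$ lies in the form domain of $H_0$). The Feynman–Kac formula now gives $P_{\vartheta_j}\to P_\vartheta$.

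On a compact interval, the evaluation functionals are bounded and $\frac12$-Hölder continuous in $\mathcal F_j^*$, uniformly in $j$. Moreover, $\|e^{tL_j}\|_{\mathcal F_j^*\to\mathcal F_j}\le\sup_{u\ge0}(1+u)e^{-tu}$. Hence the kernels $p_t^{\vartheta_j}(y|x)/p_j(y)$ are locally bounded and equicontinuous. Strong convergence identifies their limit. ∎

**Proof of Theorem 3.1.** Lemma 4.1 shows that $\Phi$ is finite, so $\Lambda$ is continuous, with $\Lambda(0)=0$. Lemma 4.2 gives the limits of $\Lambda(\alpha)/\alpha$ and, by the intermediate value theorem, the solvability of (3.1).

We have $\delta^2/v\to\infty$. By (4.6) and dominated convergence, $(\xi-\xi_*)/\sqrt v$ converges under $\mathbf P$ to a standard normal variable, together with all its moments. Also $f,g\to1$ and

$$\Pi\sim\frac{A_1A_2}{4k^2}(\xi-\zeta)^2 \tag{4.14}$$

uniformly. Hence (4.7) gives

$$\Gamma\sim\frac{A_1A_2\,v}{4k^2}=\frac{A_1A_2}{\sqrt2\,k(\alpha-\beta)\sigma(x_*)} .$$

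The remainder in (4.7) is negligible because the right side is at least $ck^{-3}$. ∎

**Proof of Theorem 3.2.** Mark the quantities of the second model with a bar. By Theorem 3.1, $\bar D=D$ and $\bar\sigma=\sigma$, where in this proof $\bar D$ denotes the second state space. We can therefore use the same coordinate $\xi$ for both models. Fix $x_*$. Since $\bar\Phi=\Phi$, we can also use the same $\alpha,\beta,A_1,A_2$, and $\bar\Gamma=\Gamma$. Put

$$\epsilon=\frac{\bar V(x_*)-V(x_*)}{2k^2}.$$

We compare the two versions of (4.7) to relative order $k^{-2}$.

By (4.3), $\bar Q-Q=\bar V-V+O(k^{-\infty})$ for each of the parameters $\alpha,\alpha+1,\beta,\beta-1$. Since $\bar V-V$ is continuous, (4.13) and its reflection give, for each of them,

$$\bar z=z\,\big(1+\epsilon+o(k^{-2})\big)\quad\text{uniformly on }J_3 . \tag{4.15}$$

*The functions $f$ and $g$.* For $\xi\in J_1$, formula (4.13) reads

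$$q_1(\xi)=\int_\xi^{\xi+\delta}\big(A_1+x(\zeta)-x_*\big)e^{-T(\zeta)}d\zeta+O(k^{-\infty}),\qquad T(\zeta)=\int_\xi^\zeta(z_\alpha+z_{\alpha+1}).$$

Here $T\sim2k(\zeta-\xi)$, so $T\le Ck$. By (4.15), $e^{-\bar T}=e^{-T}\big(1-(\epsilon+o(k^{-2}))T\big)$. The mean of $T$ with respect to the normalized positive integrand tends to $1$. The same argument applies to $q_2$, so

$$\bar q_i=q_i\big(1-\epsilon+o(k^{-2})\big),\qquad i=1,2 .$$

Since $\int_{J_1}q_i\to0$, it follows that $\bar f/f$ and $\bar g/g$ equal $1+o(k^{-2})$. The derivatives $f'=-q_1f$ and $g'=q_2g$ have constant sign, and therefore

$$\bar\Pi=\Pi\,\big(1-2\epsilon+o(k^{-2})\big). \tag{4.16}$$

*The measure $\mathbf P$.* By (4.15), $\bar Z=Z(1+\epsilon+o(k^{-2}))$. The integrand defining $S$ has constant sign on each side of $\xi_*$, so $\bar S=S(1-\epsilon+o(k^{-2}))$. Since $0\le S\le Ck$ and $\mathbf ES\to\frac12$,

$$\frac{d\bar{\mathbf P}}{d\mathbf P}=1+\epsilon\Big(S-\frac12\Big)+o(k^{-2})(1+S).$$

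Because $f,g\to1$ uniformly, this gives $\bar{\mathbf E}\bar f=\mathbf Ef+o(k^{-2})$ and $\bar{\mathbf E}\bar g=\mathbf Eg+o(k^{-2})$. Let $N_1,N_2$ be independent standard normal variables. By (4.14),

$$\frac{\bar{\mathbf E}\Pi}{\mathbf E\Pi}=1+\epsilon\,\frac{E\big[(N_1-N_2)^2\big(\tfrac12N_1^2+\tfrac12N_2^2-1\big)\big]}{E(N_1-N_2)^2}+o(k^{-2})=1+\epsilon+o(k^{-2}). \tag{4.17}$$

*Conclusion.* Combining (4.7), (4.16) and (4.17), and recalling that $\Gamma\ge ck^{-3}$, we obtain

$$1=\frac{\bar\Gamma}{\Gamma}=1-\frac{\bar V(x_*)-V(x_*)}{2k^2}+o(k^{-2}).$$

As $x_*$ was arbitrary, $\bar V=V$. Thus $\psi_0$ and $\bar\psi_0$ solve the same second-order equation, and $(\bar\psi_0/\psi_0)'$ is a constant multiple of $\psi_0^{-2}$. The ratio is positive and $\int\psi_0^{-2}$ diverges at both endpoints, so the constant is zero. Normalization gives $\bar p=p$. Finally, $\mu=(2p)^{-1}\,d(\sigma^2p)/dx=\bar\mu$. ∎

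**Proof of Theorem 3.3.** The operator $H_0$ has a spectral gap. Hence the pairs $(\tilde X_{i\Delta},\tilde X_{(i+1)\Delta})$ form a stationary sequence that is $\rho$-mixing at an exponential rate.

(i) As in [5], we combine a moment inequality with the Borel–Cantelli lemma. For centred stationary variables $\eta_i$ with exponentially decaying $\rho$-mixing coefficients, Shao's inequality [16] gives $E|\sum_{i\le n}\eta_i|^4\le Cn^2E\eta_1^4$, where $C$ depends only on those coefficients.

Let $\Omega=[-2k^3,2k^3]^2$. By Lemmas 4.1 and 4.2, $\Phi(\alpha,\beta)\le e^{C(1+\alpha^2+\beta^2)}$. On $\Omega$, the summands of $\hat\Phi_n$ and their first derivatives therefore have fourth moments at most $e^{Ck^6}=n^{o(1)}$. The embedding $W^{1,4}\subset L^\infty$ on unit squares yields

$$E\sup_\Omega|\hat\Phi_n-\Phi|^4\le n^{-2+o(1)} .$$

Almost surely, the supremum is thus eventually below $n^{-1/8}$. Jensen's inequality gives $\Phi\ge e^{-Ck^3}$ on $\Omega$, so $\hat\Phi_n/\Phi=1+O(k^{-\infty})$ there.

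By (4.2), the empirical solutions of (3.1) eventually exist and lie in $[-k^3,k^3]$. They satisfy the true equations up to $O(k^{-\infty})$, which Lemma 4.4 allows. The empirical $A_1,A_2,\Gamma$ differ from the true ones by $O(k^{-\infty})$. The proof of Theorem 3.1 now applies.

(ii) Let $\vartheta_0$ be the true model. By the ergodic theorem and $h\to0$, the law with density (1.2) converges weakly to $P_{\vartheta_0}$ almost surely. The minimizing property then gives $P_{\hat\vartheta_n}\to P_{\vartheta_0}$. By Lemma 4.5, every limit point $\vartheta\in\mathcal K$ of $(\hat\vartheta_n)$ satisfies $P_\vartheta=P_{\vartheta_0}$, so $\vartheta=\vartheta_0$ by Theorem 3.2. Hence $\hat\vartheta_n\to\vartheta_0$, and Lemma 4.5 gives the convergence of the transition densities. ∎

## 5. Examples

In the first three examples Assumptions 1–4 hold for the stationary process. They continue to hold after any $C^2$ change of $\mu$ and $\sigma>0$ on a compact subset of $D$.

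**Example 5.1 (the real line).** Let $\mu$ be a polynomial of odd degree at least three with negative leading coefficient. Let $\sigma^2$ be a positive constant or a positive quadratic. Then $V$ is rational, and both endpoints are of type (I) with $\tau=2\deg\mu-\deg\sigma^2\ge4$. This includes double-well models.

For an infinite-dimensional compact class in Theorem 3.3(ii), take $\mu=x-x^3+f_1$ and $\sigma=e^{f_2}$, where $f_1,f_2$ are supported in $[-M,M]$ and have $M$-Lipschitz second derivatives.

**Example 5.2 (a bounded interval).** On $(0,1)$, let $\sigma^2=x(1-x)u(x)$, where $\mu,u\in C^2[0,1]$ and $u>0$. Suppose that $2\mu(0)\ge u(0)$ and $-2\mu(1)\ge u(1)$. Both endpoints are of type (F) with $\gamma=1$. This includes Jacobi and Wright–Fisher diffusions with inaccessible boundaries and arbitrary smooth selection.

**Example 5.3 (the half-line).** Let

$$dX_t=(a_0+a_1X_t-a_2X_t^2)\,dt+\sigma_0\sqrt{X_t}\,dB_t,\qquad 2a_0\ge\sigma_0^2>0,\quad a_2>0 .$$

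The origin is of type (F), and infinity is of type (I) with $\tau=3$.

**Example 5.4 (the case $\tau=2$).** For the Ornstein–Uhlenbeck process $dX_t=-\kappa X_t\,dt+\sigma\,dB_t$, the potential $V$ is quadratic. Let $v_0$ be the variance of an increment of $Y$, and let $v_1>0$ be the covariance of two consecutive increments. Then

$$\Lambda(\alpha)=-c_*\alpha^2\quad\text{with }c_*=\frac{v_0/2+v_1}{\Delta},\qquad\Gamma=1-e^{-v_1}.$$

The limit in (3.2) is $\sqrt2\,c_*^{3/2}/(1-e^{-v_1})$. Both $c_*$ and $v_1$ are proportional to $\sigma^2$, so for given $\kappa$ and $\Delta$ this limit equals $\sigma$ for at most one value of $\sigma$. Thus the condition $\tau>2$ in Theorem 3.1 cannot be relaxed to $\tau\ge2$.

This family also shows that one average cannot suffice under Assumptions 1–3 alone, since its law depends on $(\kappa,\sigma)$ only through $v_0$.

## 6. Conclusions

Under Assumptions 1–4, the law estimated by (1.2) at a fixed sampling interval determines both coefficients of the hidden diffusion. A vanishing sampling interval is therefore not needed for strongly consistent estimation of $\sigma$ or, on compact subclasses, of the transition density.

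The proof uses strong confinement twice: the ground state must dominate the tilted semigroup, and the tilted law of $X_\Delta$ must concentrate. It does not treat the usual linear-drift models on unbounded state spaces, including the model simulated in [5]. Whether Theorem 3.2 holds under Assumptions 1–3 alone is left open.
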